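\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm,booktabs}
\usepackage[sort,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Hardness Proof for Pure Equilibria in Heterogeneous Binary Networked Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a binary networked public goods game, each node of a graph decides whether to pay for a good that also benefits its neighbors. Yu, Zhou, Brantingham and Vorobeychik proved that, when players may have different utility functions, it is NP-complete to decide whether such a game has a pure-strategy Nash equilibrium. We give a simpler proof, by a reduction from \textsc{Exact Cover}. All utilities come from one formula, and correctness follows from inspecting a single pair of players. The equilibria of the resulting game are in bijection with the exact covers.
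\end{abstract}

\section{Introduction}

Many public goods are local: one person pays, and the people close to her share the benefit~\cite{BK}. Binary networked public goods games (BNPGs) describe this situation when the only decision is whether or not to invest. Such a game need not have a pure-strategy Nash equilibrium (PSNE). The main theorem of Yu et al.~\cite[Theorem~3.1]{YZBV} says that deciding whether it has one is NP-complete for \emph{heterogeneous} games, in which utility functions may differ between players.

We give a new proof of this theorem. A reduction needs some players to encode a candidate solution and others to check it. Since the network is undirected, the checkers also influence the encoders. The two shortest earlier proofs that we know~\cite{YZBV,MD} rely on this influence to punish a wrong solution. They must therefore analyze both groups together, first to determine how the checkers act in any equilibrium, then to decode a solution, and again to build an equilibrium from a solution.

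Our reduction removes this interaction. The encoders are always indifferent, so there is nothing to verify about them. Each constraint is checked by two players with opposite interests, who can both be content only when that constraint holds. Examining one such pair lists all the equilibria of the game, which gives both directions of the reduction at once. The only outside result we use is the NP-completeness of \textsc{Exact Cover}~\cite{Karp}. Table~\ref{tab:proofs} compares the three proofs.

\subsection{Related Work}

Yu et al.~\cite{YZBV} reduce from \textsc{Independent Set}. They place a best-shot game on the input graph and add a player, adjacent to all others, whose utility depends on the target size. One direction enlarges an independent set to a maximal one and checks three kinds of players. The other excludes the trivial profiles and those in which the added player invests, and then extracts an independent set. Maiti and Dey~\cite[Theorem~5]{MD} reduce from a bounded-occurrence version of \textsc{3-SAT}. After constructing an equilibrium from an assignment, they prove the converse in three steps: all clause players invest, complementary literals act differently, and the resulting assignment satisfies the formula. Their reduction has the additional merit of producing $3$-regular graphs.

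Other work treats players who all have the same utility. Yang and Wang~\cite{YW} give a very short hardness proof for \emph{non-trivial} equilibria. It does not yield the theorem considered here, because in their games the profile with no investors is always a PSNE. Gilboa and Nisan~\cite{GN}, Klimm and Stahlberg~\cite{KS}, and Gilboa~\cite{Gilboa} prove hardness for fixed common best-response patterns. Like us, they encode ``exactly one'' constraints, but their restricted setting calls for much larger gadgets. We do not reprove these results. Cao and Yang~\cite{CY} prove NP-completeness for a related network version of matching pennies.

Our ingredients have precedents. Making two players play matching pennies unless a condition holds is a standard way to destroy pure equilibria; see, e.g., Schoenebeck and Vadhan~\cite{SV}. Maiti and Dey observe that monotonicity of the externalities does not restrict best responses~\cite[Lemma~1]{MD}, and they use indifferent encoders, together with a global checking device, in a parameterized reduction~\cite[Theorem~7]{MD}. Papadimitriou and Peng~\cite{PP}, working on directed networks, relate alternating externalities to parity and enforce constraints by local gadgets. What we add is a two-player test for ``exactly one'' in the undirected model, obtained by inserting a zero into an alternating sequence.

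\begin{table}[h]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
 & reduction from & incentives to analyze & correctness argument \\ \midrule
\cite{YZBV} & \textsc{Independent Set} & vertices and added player & two separate implications \\
\cite{MD} & $(3,\mathrm{B}2)$-\textsc{SAT} & literals and clauses & two separate implications \\
here & \textsc{Exact Cover} & one pair of players & one local equivalence \\
\bottomrule
\end{tabular}
\caption{Three proofs of Theorem~\ref{th:hard}.}
\label{tab:proofs}
\end{table}

\section{Model}

We use the model of~\cite{YZBV}. The players of a BNPG are the nodes of a simple undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$. Player $i$ either invests ($x_i=1$) or does not ($x_i=0$). For a profile $\bm{x}\in\{0,1\}^{\mathcal{V}}$, let $n_i$ be the number of her neighbors who invest. We call $x_i+n_i$ her \emph{count}. Her utility is
\[
  u_i(\bm{x}) = g_i(x_i+n_i)-c_i x_i ,
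\]
where $c_i$ is her cost and $g_i$ is a non-decreasing externality function. In a heterogeneous game, $g_i$ and $c_i$ may depend on $i$. The input consists of the graph, the costs, and a table of the values of each $g_i$, all numbers being rational.

\begin{defn}
A player is \emph{content} in a profile if switching her own action does not increase her utility. A PSNE is a profile in which every player is content.
\end{defn}

An instance of \textsc{Exact Cover} is a family $\mathcal{F}$ of subsets of a finite set $Z$. The question is whether it has an \emph{exact cover}, that is, a subfamily in which each element of $Z$ lies in exactly one set. This problem is NP-complete~\cite{Karp}.

\section{Heterogeneous BNPG}

To see the idea, consider two adjacent players who have the same count $s$. If one wants to maximize $(-1)^s$ and the other wants to minimize it, they are playing matching pennies, and one of them always wants to switch. We give them a single resting point by inserting a zero into the alternating sequence. Define
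\[
  \bigl(h(0),h(1),h(2),h(3),\ldots\bigr) = (1,\,-1,\,\mathbf{0},\,1,\,-1,\,1,\,-1,\,\ldots).
\]
Consecutive values of $h$ differ by $1$ or $2$.

\begin{theorem}[Yu et al.~\cite{YZBV}]\label{th:hard}
It is NP-complete to decide whether a heterogeneous BNPG has a PSNE.
\end{theorem}

\begin{proof}
A PSNE can be verified with one comparison per player, which gives membership in NP.

Let $(Z,\mathcal{F})$ be an instance of \textsc{Exact Cover}. Create a player for each set $S\in\mathcal{F}$, with sign $\theta_S=0$. For each $e\in Z$, create two players $e^+$ and $e^-$, with signs $\theta_{e^\pm}=\pm1$, and join both to each other and to every set containing $e$. For every player $i$, put
\[
  c_i=2, \qquad g_i(s)=1+2s+\theta_i h(s).
\]
These functions are non-negative and non-decreasing, and the game is built in polynomial time. Since $u_i=1+2n_i+\theta_i h(x_i+n_i)$, a player's action affects her utility only through the last term, which we call her \emph{bonus}. In particular, the set players are always content.

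In any profile, $e^+$ and $e^-$ have the same count $s=x_{e^+}+x_{e^-}+\sum_{S\ni e}x_S$.
\begin{itemize}
\item If $s\ne2$, one of them has bonus $-1$, the lowest possible. Switching changes her bonus, so she is not content.
\item If $s=2$, then $h(1)<h(2)<h(3)$ shows that $e^+$ is content exactly when she invests, and $e^-$ is content exactly when she does not.
\end{itemize}
Hence $\bm{x}$ is a PSNE if and only if
\begin{equation}\label{eq:psne}
  x_{e^+}=1,\qquad x_{e^-}=0,\qquad \sum_{S\ni e}x_S=1 \qquad\text{for every } e\in Z.
\end{equation}
So $\bm{x}\mapsto\{S\in\mathcal{F}: x_S=1\}$ is a bijection from the PSNEs to the exact covers.
\end{proof}

\subsection{Games without Ties}

The model of~\cite{YZBV} allows indifferent players, so the proof of Theorem~\ref{th:hard} is complete. Some later papers~\cite{GN,KS,Gilboa} consider only \emph{strict} games, in which no player is ever indifferent, and the two earlier reductions in Table~\ref{tab:proofs} produce such games. Ours does too, after adding one leaf per set.

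\begin{corollary}
It is NP-complete to decide whether a strict heterogeneous BNPG has a PSNE.
\end{corollary}

\begin{proof}
In the game above, attach a new player $S'$ with cost $2$ to each set player $S$. Give these two players the increasing externality functions
\[
  g_S(s)=2s+\bigl|\,s-|S|-1\,\bigr|, \qquad g_{S'}(s)=2s+|s-1| .
\]
Then $S$ strictly prefers to invest if $n_S>|S|$, and strictly prefers not to invest otherwise. The leaf $S'$ strictly prefers to copy $S$. The players $e^\pm$ are never indifferent, since consecutive values of $h$ differ. Thus the game is strict.

The players $e^\pm$ keep their neighbors and utilities, so they are all content if and only if \eqref{eq:psne} holds. In that case $n_S=|S|+x_{S'}$, so $S$ and $S'$ are content if and only if $x_S=x_{S'}$. The PSNEs are again in bijection with the exact covers.
\end{proof}

\section{Conclusion}

Two adjacent players with opposite interests can force exactly one of their common neighbors to invest. Combined with the NP-completeness of \textsc{Exact Cover}, this observation proves that deciding the existence of a PSNE in a heterogeneous BNPG is NP-complete.

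\end{document}
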